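# Multi-Issue Negotiation with Deadlines: When Is the Package Deal Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Fatima, Wooldridge, and Jennings (2006) on bilateral negotiation with deadlines. That theorem says that both agents do at least as well by negotiating all the issues as one *package deal* as by dividing them into blocks that are settled *simultaneously* or *sequentially*, whatever the blocks are. The statement is false at this strength: we give a counterexample with three issues, three periods, and complete information. We then give a short proof of the part that is true. Assume complete information and additive utilities with positive weights, and fix a deadline and a division into two or more blocks. The package deal is optimal for both agents, for all weights and discount factors, if and only if every block is a single issue or there are at most two periods. Here, sequential blocks either share one clock or each restart it. The proof for single-issue blocks sums one inequality and never computes an equilibrium package. When the weights are private, we show that the two conditions together still suffice, but that neither does alone.

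## 1. Introduction

Agents that have several issues to settle must first choose how to put them on the table, and this choice affects what each of them obtains (Schelling, 1956; Fershtman, 1990). Fatima et al. (2006) compare three procedures for two agents who face a deadline and whose gains shrink over time:

- *Package deal*: every offer covers all the issues.
- *Simultaneous negotiation*: the issues are divided into blocks, which are negotiated independently and in parallel.
- *Sequential negotiation*: the blocks are negotiated independently and in turn.

Their main result is that the package deal is *optimal* for both agents, meaning that neither gets more from another procedure, however the blocks are chosen. This is their Theorem 7, which their Theorem 13 extends to uncertain utilities. The argument is that an agent who makes an offer can trade off more issues in a package than in a block. Now, this does help the agent if the opponent's demand is held fixed. However, the opponent can also make better tradeoffs in the next period, and so it demands more today. As we will see, the second effect can outweigh the first. **The theorem therefore cannot be proved at its stated strength.**

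Given this, we make three contributions. First, for complete information, we prove the theorem when every block is a single issue or there are at most two periods (Theorem 2). The proof needs no tradeoff algorithm and no ordering of the issues. Second, we show that the theorem fails, for suitable weights, for every other deadline and division into blocks (Theorem 3). Third, for private weights, we prove it when both conditions hold and show that neither suffices alone (Theorems 4 and 5). Table 1 collects these results.

| Information | Deadline | Single-issue blocks | Some larger block |
|---|---|---|---|
| Complete | $n\le 2$ | Yes | Yes |
| Complete | $n\ge 3$ | Yes | No |
| Private weights | $n=2$ | Yes | No |
| Private weights | $n=3$ | No | No |

Table 1: Is the package deal always optimal for both agents? Weights are positive, and the sequential procedure uses either clock of Section 3.3. "No" means that there is a counterexample.

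Section 2 recalls the single-issue game. Section 3 compares the procedures under complete information, and Section 4 does so under uncertainty. Related work is discussed in Section 5 and conclusions are drawn in Section 6.

## 2. Single-Issue Negotiation

Agents $a$ and $b$ divide a pie $c$ whose discount factor is $0<\delta_c\le 1$. There are $n$ periods. Agent $a$ makes the offer in the odd ones and $b$ in the even ones. An accepted offer ends the game. If no offer is accepted, or an agent quits, both get zero. As in Fatima et al. (2006), ties are resolved in favour of immediate agreement. This convention applies throughout the paper.

The size of the pie in period $t\le n$ is $s_c^t=\delta_c^{t-1}$, and we put $s_c^{n+1}=0$. The amount lost when the offer in period $t$ is rejected is

$$w_c^t=s_c^t-s_c^{t+1}\ge 0 .$$

We reason backwards from the deadline. In period $t$, the offering agent concedes exactly the share that its opponent would get in period $t+1$. It therefore keeps its own share from period $t+1$, plus $w_c^t$. Hence agreement is immediate, and the shares are

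$$z_c^a=\sum_{t\le n,\ t\text{ odd}}w_c^t,\qquad z_c^b=\sum_{t\le n,\ t\text{ even}}w_c^t. \tag{1}$$

In words, each agent receives the shrinkage that would follow its own offers. This way of reading the equilibrium is classical (see Sutton, 1986).

## 3. Multi-Issue Negotiation with Complete Information

There is now a set $S=\{1,\dots,m\}$ of pies, each with its own discount factor. We write $s^t$, $w^t$, $z^a$, and $z^b$ for the vectors of the above quantities. A *package* for period $t$ is a pair $[x,y]$ of nonnegative vectors with $x+y=s^t$. It gives utility $k^a\cdot x$ to $a$ and $k^b\cdot y$ to $b$, where the weight vectors $k^a$ and $k^b$ are positive. In this section, all parameters are common knowledge.

### 3.1 The Package Deal Procedure

The protocol is that of Section 2, with packages as offers. We will apply it to subsets $B\subseteq S$, in which case all vectors are restricted to $B$. Let $V_t^i(B)$ be agent $i$'s equilibrium utility when the package deal for $B$ reaches period $t$, and put $V_{n+1}^i(B)=0$. We omit $B$ when it is fixed.

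**Theorem 1** *Suppose that the package deal reaches period $t\le n$, in which $i$ offers and $j$ responds. Then $i$ offers a best package for itself among those worth at least $V_{t+1}^j$ to $j$, and $j$ accepts. This package is Pareto optimal among the packages for period $t$, and*

$$V_t^j=V_{t+1}^j,\qquad V_t^i\ \ge\ V_{t+1}^i+k^i\cdot w^t. \tag{2}$$

**Proof:** We use backward induction. Agent $j$ accepts exactly the offers worth at least $V_{t+1}^j$ to it. To obtain one such offer, take the package that would be agreed in period $t+1$ (the zero package if $t=n$) and add $w^t$ to $i$'s share. This gives $i$ the utility $V_{t+1}^i+k^i\cdot w^t$, which is no less than it gets by waiting or quitting. So $i$ makes a best acceptable offer, which exists by compactness, and the inequality follows.

Every best acceptable offer gives $j$ exactly $V_{t+1}^j$, since otherwise $i$ could take a little of $j$'s share. Finally, any package that is at least as good for both agents is itself a best acceptable offer, and so gives the same two utilities. $\square$

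These are the equilibrium offers of Fatima et al. (2006, Theorem 1), so we are comparing the same outcomes as they do.

### 3.2 The Simultaneous Procedure

The set $S$ is divided into $\mu>1$ nonempty blocks $S_1,\dots,S_\mu$. Each block is settled by its own package deal, which $a$ opens in period 1. Agent $i$ therefore gets $\sum_p V_1^i(S_p)$.

### 3.3 The Sequential Procedure

Here each block is opened in the period after the previous one is settled. By Theorem 1, block $S_p$ is opened in period $p$. The description in Fatima et al. (2006) admits more than one timing for the later blocks. By "the sequential procedure" we mean either of the following.

- *Common clock.* The order of turns and the deadline stay as in Section 2. Block $S_p$ gives agent $i$ the utility $V_p^i(S_p)$, or zero if $p>n$.
- *Restarted clock.* Each block has $n$ periods of its own and is opened by $a$. Thus $S_p$ is negotiated as in the simultaneous procedure, except that each pie $c\in S_p$ is scaled by $\delta_c^{p-1}$.

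A third possibility is to let $a$ open every block while keeping the common deadline. This can change who makes the last offer, and the package deal then fails to be optimal even in the smallest case. For instance, take two issues with unit weights, $n=2$, and $\delta_1=\delta_2=3/4$. Agent $a$ gets $1/2$ from the package deal, but $1/4+3/4=1$ from settling the issues in turn. We do not consider this timing further.

### 3.4 The Optimal Procedure

We can now compare the procedures.

**Theorem 2** *Under complete information, the package deal is optimal for both agents if at least one of the following conditions holds:*

$C_1$. *Every block is a single issue.*

$C_2$. *The deadline satisfies $n\le 2$.*

**Proof:** By (2), $V_t^i$ does not increase with $t$. So the sequential procedure with a common clock is no better for either agent than the simultaneous one. In the two remaining procedures, each block is an $n$-period package deal opened by $a$, with pie $c$ scaled by a factor $\lambda_c\in(0,1]$. For the simultaneous procedure, $\lambda_c=1$.

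Suppose that $C_1$ holds. Summing (2) over $t$ gives, for each agent $i$,

$$V_1^i(S)\ \ge\ k^i\cdot z^i\ \ge\ \sum_c k_c^i\lambda_c z_c^i .$$

By (1), the last sum is $i$'s utility from the separate negotiations.

Suppose that $C_2$ holds. By rejecting the opening offer, $b$ gets all that remains of the pies (nothing if $n=1$). So $b$ obtains $k^b\cdot s^2$ from the package deal and $\sum_c k_c^b\lambda_c s_c^2\le k^b\cdot s^2$ from the separate negotiations. Now combine the separate agreements. Of the missing amount $1-\lambda_c$ of pie $c$, give $(1-\lambda_c)s_c^2$ to $b$ and the rest to $a$. The result is a package for period 1 that is worth $k^b\cdot s^2$ to $b$. Agent $b$ would accept it in the package deal, so $a$ does no worse there either. $\square$

We next show that some condition is needed. Let $n=3$, let every discount factor be $1/2$, and take

$$k^a=(2,1,1),\qquad k^b=(1,1,1),\qquad S_1=\{1,2\},\qquad S_2=\{3\}.$$

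In period 3, $a$ takes everything. In period 2, $b$ compensates $a$ most cheaply with pie 1, of which it concedes an amount $3/8$ in the negotiation over $S_1$ and $1/2$ in that over $S$. In period 1, $a$ compensates $b$ most cheaply with the other pies, at a cost of one unit of utility per unit. Table 2 shows the resulting utilities.

| Period | $B=S_1$ | $B=S_2$ | Simultaneous (sum) | Package deal ($B=S$) |
|---|---|---|---|---|
| 3 | $(3/4,\ 0)$ | $(1/4,\ 0)$ | $(1,\ 0)$ | $(1,\ 0)$ |
| 2 | $(3/4,\ 5/8)$ | $(1/4,\ 1/4)$ | $(1,\ 7/8)$ | $(1,\ 1)$ |
| 1 | $(19/8,\ 5/8)$ | $(3/4,\ 1/4)$ | $(25/8,\ 7/8)$ | $(3,\ 1)$ |

Table 2: The utilities $(V_t^a,V_t^b)$ in a counterexample to Theorem 7 of Fatima et al. (2006).

Agent $a$ gets $25/8$ from the simultaneous procedure and only $3$ from the package deal. Bundling gains $b$ an extra $1/8$ in period 2, and $a$ must pay for this in period 1. The same thing can happen whenever both conditions fail.

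**Theorem 3** *Let $n\ge3$ and $0<\delta<1$, and divide $S$ into $\mu>1$ blocks that are not all single issues. Then there are positive weights for which, with complete information and all discount factors equal to $\delta$, agent $a$ strictly prefers the simultaneous procedure to the package deal.*

**Proof:** Relabel so that $1\in S_1$, $m\notin S_1$, and $q=|S_1|-1\ge1$. Put

$$k_1^a=h=\frac{m}{1-\delta},\qquad k_1^b=g=1-\delta,\qquad k_m^a=k_m^b=\frac{h}{\delta(1-\delta)},$$

and let all other weights be 1. Call a package *full* if $a$ holds all of pie 1. Since $h>g$ and the agents value every other pie equally, the full packages are exactly those that maximise the sum of the two utilities in a given period.

If a Pareto optimal package is not full, then $b$ holds all the other pies. Otherwise, $a$ could take a small amount $\epsilon$ of pie 1 and repay $b$ with a piece of another pie worth $g\epsilon$, gaining $(h-g)\epsilon$. Hence, for $B=S$ or $B=S_1$, the equilibrium package in period $t$ is full if and only if $V_t^a(B)\ge h\delta^{t-1}$. For $t<n$, (2) now gives three facts.

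- *For $B=S$, the package is full.* Agent $a$ offers in period $t$ or $t+1$, and both $w_m^t$ and $w_m^{t+1}$ are at least $\delta^t(1-\delta)$. So $V_t^a\ge k_m^a\delta^t(1-\delta)=h\delta^{t-1}$.
- *For $B=S_1$ and odd $t$, the package is full.* We have $V_t^b=V_{t+1}^b\le\delta^t(q+g)\le q\delta^{t-1}$, whereas a Pareto optimal package that is not full gives $b$ more than $q\delta^{t-1}$.
- *For $B=S_1$ and even $t$, the package is not full.* We have $V_t^a=V_{t+1}^a\le\delta^t(h+q)<h\delta^{t-1}$.

Let $D_t^i=V_t^i(S)-\sum_pV_t^i(S_p)$ be $i$'s gain from bundling. In period $n$ the offering agent takes everything, so $D_n^a=D_n^b=0$. For $t<n$, the three facts show that $D_t^a+D_t^b$ is zero when $t$ is odd and positive when $t$ is even.

For odd $t<n$, (2) gives $D_t^b=D_{t+1}^b$. For even $t<n$, it gives $D_t^a=D_{t+1}^a$, and so

$$D_t^b>-D_t^a=-D_{t+1}^a=D_{t+1}^b .$$

Since $n\ge3$, there is at least one such even period. Therefore $D_1^b>0$ and $D_1^a=-D_1^b<0$. $\square$

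Thus, for a given deadline and division into blocks, the package deal is optimal for both agents, for all positive weights and all discount factors, if and only if $C_1$ or $C_2$ holds.

## 4. Multi-Issue Negotiation with Uncertainty about the Opponent's Utility

Now let each agent's weight vector, or *type*, be drawn independently from a commonly known distribution on finitely many positive vectors. Each agent knows its own type. In the symmetric setting, neither observes the other's type. In the asymmetric setting, one of them does. Our arguments apply to any equilibrium in which play is sequentially rational, ties are resolved as before, and blocks are negotiated independently.

Complete information is the case of known types, so the counterexamples of Section 3 remain counterexamples here. Note also that, in a single-issue negotiation, a type merely rescales an agent's utility. The shares are then given by (1), whatever the agents believe.

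**Theorem 4** *If both $C_1$ and $C_2$ hold, then in either setting the package deal is optimal for every type of each agent.*

**Proof:** By $C_1$, the separate negotiations give agent $i$ at most $k^i\cdot z^i$. By $C_2$, we have $z^b=s^2$. So, in the package deal, every type of $b$ gets exactly $k^b\cdot z^b$ by rejecting the opening offer. Every type of $b$ therefore accepts $[z^a,z^b]$, and $a$ can secure $k^a\cdot z^a$ by offering it. $\square$

**Theorem 5** *Under uncertainty, neither $C_1$ nor $C_2$ alone ensures that the package deal is optimal for both agents. This is so even if $a$'s type is commonly known and $b$ has only two types.*

**Proof:** In both examples, every discount factor is $1/2$, and $y$ denotes $b$'s share in the opening offer of the package deal.

For $C_1$, let $n=3$ and $k^a=(1,1)$, and let $k^b$ be $(2,1)$ or $(1,2)$ with equal probability. By (1), the simultaneous procedure gives $a$ the utility $3/2$. If the package deal reaches period 2, then $b$ must give $a$ the utility $1/2$, and it does so by handing over the pie it values less. So rejection gives $1/2$ to $a$ and $1$ to $b$.

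An opening offer accepted by both types satisfies $2y_1+y_2\ge1$ and $y_1+2y_2\ge1$. Hence $y_1+y_2\ge2/3$, and $a$ gets at most $4/3$. An offer accepted by just one type has $y_1+y_2\ge1/2$, so $a$ expects at most $\frac12\cdot\frac32+\frac12\cdot\frac12=1$. An offer accepted by neither gives $a$ the utility $1/2$. All three values are below $3/2$.

For $C_2$, let $n=2$, $S_1=\{1,2\}$, $S_2=\{3\}$, and $k^a=(1,1,2)$. Let $k^b$ be $(2,1,3)$ with probability $9/10$ and $(1,2,3)$ otherwise. In each negotiation, rejection gives $b$ half of every pie and $a$ nothing. In the simultaneous procedure, $a$ gets 1 from $S_2$. In $S_1$, it can offer $b$ the share $(3/4,0)$, which the first type accepts. So $a$ expects at least $1+\frac9{10}\cdot\frac54=\frac{17}8$.

In the package deal, all the pies together are worth 4 to $a$, and $b$ accepts if and only if $k^b\cdot y\ge3$. If both types accept, adding their constraints gives $k^a\cdot y\ge2$, so $a$ gets at most 2. If the first type accepts, then

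$$k^a\cdot y\ \ge\ \tfrac23(2y_1+y_2+3y_3)-\tfrac13y_1\ \ge\ \tfrac53 ,$$

and the same bound holds for the second type by symmetry. So an offer accepted by at most one type gives $a$ an expected utility of at most $\frac9{10}\cdot\frac73=\frac{21}{10}$. Both $2$ and $21/10$ are below $17/8$. $\square$

Fatima et al. (2006, Section 6) also assert optimality for interdependent issues. That model reduces to the present one when its interaction terms are zero, so the assertion fails there too.

## 5. Related Work

The closest work is Fatima et al. (2006), from which we take the model, the procedures, and the equilibrium offers. They compute these offers by solving a fractional knapsack problem in each period. Their comparison of tradeoffs is valid when the responder's demand is the same under both procedures, and our proof under $C_2$ is that argument, extended to scaled pies. Under $C_1$, the demands generally differ, and we use (2) instead. The same authors had earlier compared issue-by-issue negotiation with the package deal under incomplete information (Fatima, Wooldridge, & Jennings, 2004). We know of no earlier correction of their 2006 theorem.

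Backward induction for alternating offers goes back to Ståhl (1972), and the game without a deadline to Rubinstein (1982). The idea behind (2) is the single-pie shrinkage principle described by Sutton (1986). Our step is to use it as an inequality for packages. For games without deadlines, Inderst (2000) compares joint and separate bargaining. Horstmann, Markusen, and Robles (2001) compare linked and unlinked negotiations over two issues.

In axiomatic bargaining, the requirement that neither agent lose when two problems are combined is called *superadditivity* (Perles & Maschler, 1981; see also Ponsati & Watson, 1997). The Nash solution is known to violate it, although it does give each agent at least half of its ideal gain (Sobel, 1981). This contrast suggested our results: Theorem 3 is a finite-horizon counterpart of the first fact, and Theorem 2 under $C_1$ is a counterpart of the second.

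Finally, it is known in other models that private information can favour separate negotiations (Bac & Raff, 1996; Heifetz & Ponsati, 2007). Whitmeyer (2026) shows that joint negotiation over many goods can remove the rent per good that a privately informed buyer would earn from separate ones. Theorem 5 gives examples of a preference for separation within the present model.

## 6. Conclusions and Future Work

The package deal is not optimal for both agents under every division of the issues. With complete information and positive additive weights, it always gives each agent at least its issue-by-issue utility, because an offering agent can repeat tomorrow's agreement and keep today's shrinkage. Against a division with a larger block, the guarantee holds for all weights and discount factors exactly when there are at most two periods.

Two questions remain. The first is how much an agent can lose from bundling when larger blocks are allowed. The second is which distributions of types preserve the issue-by-issue guarantee beyond two periods.
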